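# Convex allocation problems in closed manufacturing networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a manufacturing network with one fixed stock of pallets, modelled as a closed product-form network of queues with concave service rates. We show that convexity of the cycle time (the reciprocal of the throughput) in the design variables can be verified one workstation at a time: a quadratic inequality satisfied by each workstation is inherited by the network. The inequality is also necessary if convexity is to survive the addition of a delay station with variable load. It follows that the cycle time is jointly convex in the workloads, for any numbers of machines. This proves the pseudoconcavity of throughput that has long been assumed in the design of flexible manufacturing systems. For machines with separate queues, the cycle time also has a jointly convex extension in the numbers of machines and their speeds. For machines that share a queue, joint convexity in their number and the load of a delay station is false.

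**Keywords:** Closed queueing network, convexity, flexible manufacturing systems, machine allocation, marginal analysis, workload allocation

## 1. Introduction

A plant that limits its work-in-process by a fixed stock of pallets couples all of its workstations, because a product that waits at one of them is missing at the others. The designer must decide how to divide the work and how many machines to install, and each decision affects the whole plant.

Open product-form networks are easier. Their work-in-process is a sum of convex functions, one for each workstation. Boxma, Rinnooy Kan and van Vliet (1990) used this fact to allocate machines by marginal analysis. They noted that the corresponding heuristics for closed networks carry no guarantee, since no properties of the objective function are available to them. They also asked whether convexity persists in more realistic models (they had non-exponential times in mind), and what happens when machines are only partly interchangeable.

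This paper takes up the question of convexity for closed networks. Performance is measured by the *cycle time*, the mean time between two product completions. It is a ratio of two polynomials and does not split into terms for the separate workstations. We study two problems:

(a) divide the work over the workstations, each operation being restricted to a given subset of them, so as to minimize the cycle time (the "workload allocation problem" (WA));

(b) choose numbers of machines and their speeds so as to meet a target cycle time at minimal cost (the "machine allocation problem" (MA)).

Our main result, Theorem 1, is a substitute for separability. It expresses the second derivative of the cycle time of two joined subnetworks as a positive combination of quadratic expressions belonging to each of them, plus a sum of squares. Nonnegativity of these expressions passes from the parts to the whole.

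It follows that (WA) is a convex program for all concave service rates, and in particular for multi-machine workstations. It also follows that (MA), with convex costs, has a convex relaxation that agrees with the model at all integer points, provided that the machines being allocated have separate queues. We do not prove joint convexity in the numbers of machines that share a queue. An example shows that our method cannot give it.

Throughout, the network has product form and all products use the same stock of pallets.

Section 2 reviews earlier work. Section 3 describes the network and proves the main result. Problems (WA) and (MA) are treated in Sections 4 and 5, and Section 6 contains conclusions and open questions.

## 2. Review of the literature

Marginal analysis for separable convex problems goes back to Fox (1966). Convexity of the mean wait in the number of servers was proved by Dyer and Proll (1977) for exponential queues and by Weber (1980) for general ones. Calabrese (1992) treated workload allocation in open networks, where the problem is again separable and convex.

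For closed networks, Shanthikumar and Yao (1987, 1988a) proved that throughput is concave in the number of servers at one station, and concave in the population. Both results concern one variable at a time. Dallery and Frein (1986) and Shanthikumar and Yao (1988b) proposed greedy heuristics for allocating servers to several stations.

Workload allocation in closed multi-server networks was studied by Stecke and Solberg (1985). Stecke (1986) showed that throughput is not concave in the workloads, even with single servers, and observed that it appears to be strictly quasiconcave. Lee, Srinivasan and Yano (1991) proved pseudoconcavity in some special multi-server cases, and based their algorithms on the assumption that it holds in general. We know of no published proof of this assumption.

The closest earlier results concern single servers. In a cycle of single servers every departure time is a maximum of sums of service times, so convexity holds on each sample path (cf. Baccelli and Liu, 1992). Sra (2026) used this argument to show that the cycle time of a single-server network is convex, in his proof of a conjecture of McLeod (1959) on ratios of complete symmetric polynomials. The argument fails for parallel servers, because products overtake each other. Indeed, the mean wait in a two-server queue with general service times need not be convex in the service rate (Weber, 1983).

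Our proof borrows several devices. Describing a subnetwork by the ratios of its normalizing constants is standard; see Shanthikumar and Yao (1988a). The function $q$ of Lemma 2 locates a second-class particle, a familiar tool for concave rates (cf. Balázs, Komjáthy and Seppäläinen, 2012). The commutation relation (3.7) is well known for birth–death processes (Chafaï and Joulin, 2013), and the manipulation in (3.14) is in the style of Bakry and Émery (1985). The new ingredients are condition (3.4) and identity (3.10).

## 3. Analysis of the network

The network has $J$ workstations and $N$ pallets. A product occupies a pallet while it follows the route of its type. A finished product is replaced at once by a new one, whose type is drawn independently from a fixed product mix. Service is in order of arrival, and processing times are exponential with a mean that depends only on the workstation. The *workload* $w_j$ is the mean total processing time that a product requires at workstation $j$.

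When $k$ products are present, workstation $j$ works at $\mu_j(k)$ times the rate of one machine. We assume that $\mu_j(0)=0$, that $\mu_j(k)>0$ for $k\ge1$, and that $\mu_j$ is concave on $\{0,1,2,\dots\}$. Such a function is nondecreasing. The cycle time is (Gordon and Newell, 1967; Baskett et al., 1975; Kelly, 1979)

$$C_N=\frac{G_N}{G_{N-1}},\qquad G_N=\sum_{k_1+\dots+k_J=N}\ \prod_{j=1}^J\frac{w_j^{k_j}}{\mu_j(1)\cdots\mu_j(k_j)}. \tag{3.1}$$

The throughput is $1/C_N$ and the mean lead time is $NC_N$.

For $m$ machines with a *shared queue*, $\mu(k)=\min(k,m)$. For a *delay station*, such as a transport system, $\mu(k)=k$. For $m$ machines with *separate queues*, each arriving product chooses a machine uniformly at random. These machines form $m$ single servers with workload $w/m$ each. Expanding $(1-w\zeta/m)^{-m}$ in powers of $\zeta$ shows that they enter (3.1) as one workstation with workload $w$ and

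$$\mu(k)=\frac{km}{k+m-1}\qquad(k\ge1). \tag{3.2}$$

A *cell* is a positive sequence $g=(g_0,g_1,\dots)$ with $g_0=1$. Its cycle times are $c_k=g_k/g_{k-1}$, and its rates are $x_k=1/c_k$, with $x_0=0$. A workstation is the cell with $c_k=w/\mu(k)$, and $(G_0,G_1,\dots)$ is the convolution of the cells of the workstations. We write $*$ for convolution and put $e(z)=(z^k/k!)_{k\ge0}$ for real $z$. For $z>0$ this is a delay station, and always $e(z)*e(z')=e(z+z')$.

A *variation* is a family $g(s)$ with $g_0(s)=1$, such that $g(0)$ is a cell and each $g_k(s)$ is twice continuously differentiable near $s=0$. With all quantities evaluated at $s=0$, put

$$v_k=c_k'/c_k,\qquad \gamma_k=c_k''/c_k,\qquad \kappa_k=2x_k-x_{k-1}-x_{k+1}\qquad(k\ge1).$$

Define $Q_1(t)=\gamma_1$ and

$$Q_{k+1}(t)=\gamma_{k+1}+2t\,x_k(v_{k+1}-v_k)+t^2x_k\kappa_k\qquad(k\ge1). \tag{3.3}$$

The variation is called *admissible* if

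$$Q_k(t)\ge0\quad\text{for all }k\ge1\text{ and all real }t. \tag{3.4}$$

Admissibility implies $\kappa_k\ge0$, so the rates are concave and hence nondecreasing. The first lemma explains the definition.

**Lemma 1.** *Let $g^t(s)=g(s)*e(-ts)$. The coefficient $\gamma_k$ of the variation $g^t$ equals $Q_k(t)$. If $g$ is admissible, then so is $g^t$.*

**Proof.** We have $g^t_1=g_1-ts$, which settles $k=1$. For $k\ge1$,

$$g^t_k=g_k\left(1-ts\,x_k+\tfrac12t^2s^2x_kx_{k-1}+O(s^3)\right),$$

where $g_k$ and the rates are evaluated at $s$. Division gives

$$g^t_{k+1}/g^t_k=c_{k+1}-ts\,(1-c_{k+1}x_k)+\tfrac12t^2s^2c_{k+1}x_k\kappa_k+O(s^3).$$

Since $(c_{k+1}x_k)'=c_{k+1}x_k(v_{k+1}-v_k)$, the second derivative at $s=0$ is $c_{k+1}Q_{k+1}(t)$. The last assertion follows from $(g^t)^{t'}=g^{t+t'}$. □

We now join two cells $g$ and $h$ with concave rates. The rates of $h$ are denoted by $y_k$, and its other quantities carry a bar. Let $G=g*h$, fix $n\ge1$, and put $X=G_{n-1}/G_n$. With $n$ pallets, the number of products in $g$ has distribution

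$$\pi_n(k)=g_kh_{n-k}/G_n\qquad(0\le k\le n).$$

We write $E_n$ for the expectation under $\pi_n$, and $\Delta f(k)=f(k+1)-f(k)$. For $0\le k<n$,

$$\pi_n(k)\,y_{n-k}=\pi_n(k+1)\,x_{k+1}=X\pi_{n-1}(k). \tag{3.5}$$

Consider the birth–death generator

$$L_nf(k)=y_{n-k}\big(f(k+1)-f(k)\big)+x_k\big(f(k-1)-f(k)\big)$$

on $\{0,\dots,n\}$, with $L_0=0$. Terms whose argument is out of range always have coefficient zero. By (3.5), $L_n$ is symmetric with respect to $\pi_n$, and

$$-E_n[f_1L_nf_2]=X\,E_{n-1}[\Delta f_1\,\Delta f_2]. \tag{3.6}$$

Put $\alpha_k=x_{k+1}-x_k$, $\beta_k=y_{k+1}-y_k$ and $\delta(k)=\alpha_k+\beta_{n-1-k}$. These numbers are nonnegative, and $\alpha_0,\beta_0>0$. Subtracting $L_nf(k)$ from $L_nf(k+1)$ gives

$$\Delta L_nf=(L_{n-1}-\delta)\,\Delta f. \tag{3.7}$$

We shall use the following fact. If $V\ge0$ is not identically zero, then $V-L_n$ has an inverse with strictly positive entries. These entries are the mean occupation times of an irreducible chain that is killed at rate $V$. The same holds for $L_{n-1}$.

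**Lemma 2.** *There is a function $q:\{0,\dots,n\}\to(0,1)$ such that*

$$\pi_{n+1}(k)=\pi_n(k-1)q(k-1)+\pi_n(k)(1-q(k))\qquad(0\le k\le n+1), \tag{3.8}$$

*and such that $p=\Delta q$ satisfies*

$$(2\delta-L_{n-1})p(k)=\kappa_{k+1}q(k+1)+\bar\kappa_{n-k}(1-q(k))\qquad(0\le k<n). \tag{3.9}$$

*Hence $p\ge0$. If one of $\bar\kappa_1,\dots,\bar\kappa_n$ is positive, then $p>0$ everywhere.*

**Proof.** Let $q$ solve $(\alpha_k+\beta_{n-k}-L_n)q=\beta_{n-k}$. Then $1-q$ solves the same equation with right-hand side $\alpha_k$, so $0<q<1$. The equation can be written as

$$L_nq(k)=\alpha_kq(k)-\beta_{n-k}(1-q(k)).$$

The right-hand side of (3.8) is a probability distribution; call it $\tilde\pi$. For $0\le k\le n$, (3.5) gives

$$\tilde\pi(k+1)x_{k+1}-\tilde\pi(k)y_{n+1-k}=\pi_n(k)\big[\alpha_kq(k)-\beta_{n-k}(1-q(k))-L_nq(k)\big]=0.$$

These balance equations characterize $\pi_{n+1}$, which proves (3.8).

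Next apply $\Delta$ to the equation for $q$. Using (3.7), $\alpha_{k+1}=\alpha_k-\kappa_{k+1}$ and $\beta_{n-k}=\beta_{n-1-k}-\bar\kappa_{n-k}$, we obtain

$$(L_{n-1}-\delta)p(k)=\delta(k)p(k)-\kappa_{k+1}q(k+1)-\bar\kappa_{n-k}(1-q(k)).$$

This is (3.9). The assertions about the sign of $p$ follow from the positivity of $(2\delta-L_{n-1})^{-1}$. □

Now let $g$ and $h$ be variations with concave rates at $s=0$. The objects $\pi_n$, $L_n$, $X$, $\delta$, $q$ and $p$ are taken at $s=0$. Define $\psi$ on $\{0,\dots,n-1\}$ by

$$(\delta-L_{n-1})\psi(k)=v_{k+1}-\bar v_{n-k},$$

and put

$$D(k)=y_{n-1-k}\big(\psi(k+1)-\psi(k)\big)^2+x_k\big(\psi(k-1)-\psi(k)\big)^2\ge0.$$

**Theorem 1.** *The cycle time $C_{n+1}=G_{n+1}/G_n$ of $g*h$ satisfies, at $s=0$,*

$$\frac{C_{n+1}''}{C_{n+1}}=\sum_{k=0}^n\pi_n(k)\Big[q(k)\,Q_{k+1}\big(\psi(k-1)\big)+(1-q(k))\,\bar Q_{n-k+1}\big(-\psi(k)\big)\Big]+X\,E_{n-1}[pD]. \tag{3.10}$$

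*If $g$ and $h$ are admissible, then $g*h$ is admissible.*

The undefined values $\psi(-1)$ and $\psi(n)$ do not matter, since $Q_1$ and $\bar Q_1$ are constant.

**Proof.** Put

$$R(k)=\frac{g_k(s)h_{n-k}(s)}{g_k(0)h_{n-k}(0)},\qquad U(k)=q(k)\frac{c_{k+1}(s)}{c_{k+1}(0)}+(1-q(k))\frac{\bar c_{n-k+1}(s)}{\bar c_{n-k+1}(0)}.$$

Then $G_n(s)/G_n(0)=E_nR$, and (3.8) gives $G_{n+1}(s)/G_{n+1}(0)=E_n[RU]$. We have $R=1+s\Phi+O(s^2)$ and $U=1+sb+\frac12s^2a+o(s^2)$, where

$$\Phi(k)=\sum_{i=1}^kv_i+\sum_{i=1}^{n-k}\bar v_i,$$

$$b(k)=q(k)v_{k+1}+(1-q(k))\bar v_{n-k+1},\qquad a(k)=q(k)\gamma_{k+1}+(1-q(k))\bar\gamma_{n-k+1}.$$

Expanding $C_{n+1}(s)/C_{n+1}(0)=1+E_n[R(U-1)]/E_nR$, we find

$$C_{n+1}'/C_{n+1}=E_nb,\qquad C_{n+1}''/C_{n+1}=E_na+2\,\mathrm{Cov}_n(\Phi,b). \tag{3.11}$$

Choose $H$ with $\Delta H=\psi$. By (3.7), $\Delta(-L_nH)=(\delta-L_{n-1})\psi=\Delta\Phi$. Since $E_nL_nH=0$, it follows that $-L_nH=\Phi-E_n\Phi$. Now (3.6) gives

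$$\mathrm{Cov}_n(\Phi,b)=X\,E_{n-1}[\psi\,\Delta b], \tag{3.12}$$

where

$$\Delta b(k)=q(k+1)(v_{k+2}-v_{k+1})-(1-q(k))(\bar v_{n-k+1}-\bar v_{n-k})+p(k)\Delta\Phi(k). \tag{3.13}$$

To treat the last term, note that $L_{n-1}(\psi^2)=2\psi L_{n-1}\psi+D$. By the symmetry of $L_{n-1}$ and (3.9),

$$\begin{aligned}2E_{n-1}[p\psi\,\Delta\Phi]&=E_{n-1}\big[p\,(2\delta-L_{n-1})(\psi^2)\big]+E_{n-1}[pD]\\&=E_{n-1}\Big[\psi(k)^2\big(\kappa_{k+1}q(k+1)+\bar\kappa_{n-k}(1-q(k))\big)\Big]+E_{n-1}[pD].\end{aligned} \tag{3.14}$$

Substitute (3.12)–(3.14) into (3.11). In the terms with factor $q(k+1)$, replace $X\pi_{n-1}(k)$ by $\pi_n(k+1)x_{k+1}$. In the terms with factor $1-q(k)$, replace it by $\pi_n(k)y_{n-k}$. Together with $E_na$ these terms form the sum in (3.10), which proves the identity.

If $g$ and $h$ are admissible, every term of (3.10) is nonnegative. Thus $C_{n+1}''\ge0$ for $n\ge1$, and also $C_1''=c_1''+\bar c_1''\ge0$. By Lemma 1 the same argument applies to $g$ and $h^t$, for every real $t$. Since $g*h^t=(g*h)^t$, Lemma 1 shows that $g*h$ is admissible. □

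Applied to constant variations, Theorem 1 recovers the result of Shanthikumar and Yao (1988a) that a convolution of cells with concave rates has concave rates. We may therefore apply (3.11) to one workstation $g$ and the rest of the network $h$. With $h$ fixed, it shows that

$$C_N'\ge0\ \text{ if all }v_k\ge0,\qquad C_N'\le0\ \text{ if all }v_k\le0. \tag{3.15}$$

For $N=1$ or $J=1$ this is immediate.

Admissibility controls more than the cycle time. For $1\le l\le N$ let

$$C_{N,l}=(G_N/G_{N-l})^{1/l}.$$

This is the geometric mean of the cycle times with $N-l+1,\dots,N$ pallets, and $C_{N,1}=C_N$.

**Theorem 2.** (i) *If $G$ is a convolution of admissible variations, then $C_{N,l}''\ge0$ at $s=0$ for all $1\le l\le N$.*

(ii) *If a variation $g$ is not admissible, then there are $N$, $t$ and $z>0$ such that the cycle time $C_N$ of $g(s)*e(z-ts)$ has a negative second derivative at $s=0$.*

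**Proof.** (i) By Theorem 1, $G$ is admissible. Let $x_k$, $v_k$, $\gamma_k$ and $\kappa_k$ refer to $G$. Put $d=N-l$, and let $v_*$ be the average of $v_{d+1},\dots,v_N$. Logarithmic differentiation gives

$$l\,\frac{C_{N,l}''}{C_{N,l}}=\sum_{k=d+1}^N\gamma_k-S,\qquad S=\sum_{k=d+1}^N(v_k-v_*)^2.$$

Let $f(k)=\sum_{i=d+1}^k(v_i-v_*)$, so that $f(d)=f(N)=0$. Summation by parts gives

$$S=\sum_{k=d}^{N-1}(\Delta f(k))^2=-\sum_{d<k<N}f(k)(v_{k+1}-v_k).$$

Add the inequalities $\gamma_{d+1}\ge0$ and $Q_{k+1}(f(k)/x_k)\ge0$ for $d<k<N$. With $\chi(k)=f(k)^2/x_k$ and $\chi(d)=0$, this yields

$$\sum_{k=d+1}^N\gamma_k\ \ge\ 2S-\sum_{d<k<N}\chi(k)\kappa_k\ =\ 2S-\sum_{k=d}^{N-1}\Delta\chi(k)\,(x_{k+1}-x_k).$$

For $k\ge1$, the inequality between the arithmetic and geometric means gives

$$\Delta\chi(k)(x_{k+1}-x_k)=f(k+1)^2+f(k)^2-f(k+1)^2\frac{x_k}{x_{k+1}}-f(k)^2\frac{x_{k+1}}{x_k}\le(\Delta f(k))^2.$$

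If $k=d=0$, both outer expressions equal $f(1)^2$. Hence the sum of the $\gamma_k$ is at least $S$.

(ii) Choose $N$ and $t$ with $Q_N(t)<0$. By Lemma 1 the second derivative is negative for $z=0$, and it is continuous in $z$. □

## 4. The workload allocation problem

Suppose that operation $i$ can be performed only at the workstations in a nonempty set $S_i$. Performing it at workstation $j$ adds $\tau_{ij}>0$ to the workload there. We choose the fraction $\theta_{ij}$ of operation $i$ that is routed to workstation $j$:

$$\begin{array}{lll}\text{(WA)}&\text{Minimize}&C_N(w)\\&\text{subject to}&w_j=\sum_{i:\,j\in S_i}\tau_{ij}\theta_{ij}\quad\text{for all }j,\\&&\sum_{j\in S_i}\theta_{ij}=1\quad\text{for all }i,\qquad\theta\ge0.\end{array}$$

The following algorithm repeatedly moves work to the workstations with the smallest marginal cost. It is the method of Frank and Wolfe (1956), with a tolerance $\varepsilon>0$.

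**Algorithm 1**

1. Choose a feasible workload vector $w^0$, and set $k:=0$.
2. Compute $\lambda_j=\partial C_N/\partial w_j$ at $w^k$. Assign each operation $i$ entirely to a workstation in $S_i$ that minimizes $\lambda_j\tau_{ij}$. Let $\tilde w$ be the resulting workload vector, and let $B_k=\sum_j\lambda_j\tilde w_j$.
3. If $C_N(w^k)-B_k\le\varepsilon$, stop. Otherwise set $w^{k+1}:=w^k+\frac{2}{k+2}(\tilde w-w^k)$ and $k:=k+1$, and return to Step 2.

Its validity rests on the next theorem. We put $C_{N,l}(0)=0$.

**Theorem 3.** *For concave $\mu_1,\dots,\mu_J$ and $1\le l\le N$, the function $C_{N,l}(w)$ is convex, nondecreasing and homogeneous of degree one on $[0,\infty)^J$. In particular the cycle time is convex, and the throughput is pseudoconcave for $w\ne0$.*

**Proof.** Homogeneity is clear from (3.1). The function is continuous on $[0,\infty)^J$, so it suffices to consider points with positive coordinates. Along a line $w+sd$, workstation $j$ has $c_k=(w_j+sd_j)/\mu_j(k)$. Hence $v_k=d_j/w_j$ and $\gamma_k=0$ for all $k$, and

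$$Q_{k+1}(t)=t^2x_k\kappa_k\ge0. \tag{4.1}$$

Each workstation is therefore admissible. Theorem 2(i) gives convexity, and (3.15) gives monotonicity. The reciprocal of a positive differentiable convex function is pseudoconcave. □

By (4.1) and Theorem 2(ii), concavity of the rates cannot be dispensed with. If $\mu$ is not concave, convexity fails for some $N$ in the network consisting of that workstation and a delay station.

Theorem 3 implies

$$C_N(w+w')\le C_N(w)+C_N(w'). \tag{4.2}$$

Let $w$ and $w'$ be the total workloads of two production plans. Then (4.2) says that, at steady-state rates, running the plans mixed never takes longer than running them in separate campaigns. Moreover, the demand vectors that a plant with $N$ pallets can meet form a convex set. A configuration that meets several demand scenarios therefore meets every blend of them.

Two workstations that each have at least $N$ machines on a shared queue never have waiting products, so work can be moved between them without effect. For shared queues this is the only obstacle to strictness.

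**Theorem 4.** *Let $\mu_j(k)=\min(k,m_j)$ with integer $m_j$, and suppose that $m_j\ge N$ for at most one $j$. Then (4.2) is strict unless $w$ and $w'$ are linearly dependent. Consequently all optimal solutions of* (WA) *have the same workload vector.*

**Proof.** After omitting the workstations at which both vectors vanish, the open segment between them has positive coordinates. It therefore suffices to show, for $J\ge2$ and positive $w$, that the second derivative along $w+sd$ vanishes only if $d$ is proportional to $w$.

Suppose that it vanishes. Take any $j$ with $m_j<N$. Let $h$ be workstation $j$, let $g$ be the rest of the network, and let $n=N-1$. Then $\bar\kappa_{m_j}>0$, so $p>0$ by Lemma 2. All terms of (3.10) must vanish. Hence $D=0$, and $\psi$ is constant. The term containing $\bar Q_{m_j+1}$, together with (4.1), gives $\psi(n-m_j)=0$. Thus $\psi=0$, and the equation for $\psi$ at $k=0$ gives $v_1=\bar v_n$. This means that

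$$\frac{\sum_{i\ne j}d_i}{\sum_{i\ne j}w_i}=\frac{d_j}{w_j},\qquad\text{and so}\qquad\frac{d_j}{w_j}=\frac{\sum_id_i}{\sum_iw_i}.$$

The last equality holds for all $j$ but at most one, and therefore for all $j$.

Finally, two optimal workload vectors must be proportional, since otherwise their midpoint would be better. By homogeneity they coincide. □

**Theorem 5.** *Let the rates be concave, and let $C^*$ be the optimal value of* (WA). *At every iteration of Algorithm 1,*

$$B_k\le C^*\le C_N(w^k),$$

*and $w^k$ is optimal if and only if $B_k=C_N(w^k)$. The algorithm terminates.*

**Proof.** Homogeneity gives $C_N(w^k)=\sum_j\lambda_jw^k_j$. By convexity, every feasible $w$ satisfies $C_N(w)\ge\sum_j\lambda_jw_j\ge B_k$. If $B_k<C_N(w^k)$, then $\tilde w-w^k$ is a feasible direction of descent. This proves the first two assertions.

For a convex function with Lipschitz gradient on a compact convex set, the smallest gap among the first $K$ Frank–Wolfe iterates with these step sizes is $O(1/K)$ (Jaggi, 2013). Here the gap is $C_N(w^k)-B_k$, and $C_N$ is smooth on the feasible polytope, which does not contain $0$. □

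## 5. The machine allocation problem

Let $P$ be a nonempty set of workstations whose machines have separate queues. For $j\in P$ we choose the number of machines $m_j$ and their speed $r_j$. The workload is then $\tau_j/r_j$, for a given $\tau_j>0$. The other workstations have arbitrary fixed concave rates. The cost $F_j(m_j,r_j)$ is defined for real arguments and is continuous, convex, and nondecreasing in $m_j$. The problem is

$$\begin{array}{lll}\text{(MA)}&\text{Minimize}&F(m,r)=\sum_{j\in P}F_j(m_j,r_j)\\&\text{subject to}&C_N\le T,\\&&m_j\in\{1,\dots,M_j\},\quad r_j\in I_j\qquad(j\in P).\end{array}$$

Here $T$ is the target cycle time and $I_j\subset(0,\infty)$ is a compact interval, possibly a single point. We assume that (MA) is feasible.

Formula (3.2) defines $C_N$ for real $m_j\ge1$. Between one and two machines we need a change of scale. For a constant $\eta$, put

$$\Lambda(m)=1+\int_1^m(u-1)^{1/4}(2/u)^\eta\,du\quad(1\le m\le2),\qquad\Lambda(m)=m\quad(m>2).$$

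For $\eta=0$ the integral over $[1,2]$ equals $4/5$. For $\eta=3/2$ it is at least $16/15$, because $(2/u)^{3/2}\ge1+\frac34(2-u)$. We can therefore fix $\eta\in(0,3/2)$ with $\Lambda(2)=2$. The inverse $\varphi=\Lambda^{-1}$ is then continuous and increasing on $[1,\infty)$, is continuously differentiable on $(1,\infty)$, and fixes every positive integer.

For real $\sigma_j\ge1$, let $\tilde C_N$ be the cycle time with $m_j=\varphi(\sigma_j)$ for $j\in P$. At integer points it is the true cycle time.

**Algorithm 2**

1. Find $(\sigma^*,r^*)$ minimizing $F(\sigma,r)$ subject to $\tilde C_N\le T$, $1\le\sigma_j\le M_j$ and $r_j\in I_j$.
2. Install $\lceil\sigma^*_j\rceil$ machines of speed $r_j^*$ at each workstation $j\in P$.

**Theorem 6.** *The function $\tilde C_N$ is jointly convex in the variables $\sigma_j\ge1$ and $r_j>0$ $(j\in P)$ and $w_j\ge0$ $(j\notin P)$. It is nonincreasing in each $\sigma_j$.*

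**Proof.** By continuity we may work in the interior of the domain. Along a line, $\tilde C_N$ is continuously differentiable. It is twice continuously differentiable except at the finitely many points where a nonconstant $\sigma_j$ passes through 2. By Theorem 2(i), it suffices to show that every workstation is admissible at the other points. For $j\notin P$ this is (4.1).

Consider a workstation in $P$, and drop its index. Its cycle times are

$$c_k=\frac{\tau}{r}\left(\frac1k+\frac{k-1}{km}\right).$$

Along the line, $r(s)=r(1+\rho s)$ for some $\rho$. If $\dot m=m'(0)$, then $m''(0)=-A\dot m^2$, where

$$A=\frac{\Lambda''(m)}{\Lambda'(m)}=\frac1{4(m-1)}-\frac\eta m\quad(1<m<2),$$

and $A=0$ for $m\ge2$. With $\omega_k=(k-1)/(k+m-1)\in[0,1)$, differentiation gives

$$v_k=-\rho-\omega_k\frac{\dot m}m,\qquad\gamma_k=2\rho^2+2\rho\,\omega_k\frac{\dot m}m+\omega_k\frac{\dot m^2}m\Big(\frac2m+A\Big).$$

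In particular $\gamma_1\ge0$. Minimizing over $\rho$ and using $\omega_k^2\le\omega_k$, we obtain

$$\gamma_k\ge\omega_k\frac{\dot m^2}m\Big(A+\frac3{2m}\Big). \tag{5.1}$$

Let $k\ge1$ and $\xi=k+m-1$. The rates are $x_k=(r/\tau)\big(m-m(m-1)/\xi\big)$, and this formula also gives $x_0=0$. Hence $\kappa_k>0$, and

$$\frac{x_k}{\kappa_k}=\frac{k(\xi-1)(\xi+1)}{2(m-1)},\qquad v_{k+1}-v_k=-\frac{\dot m}{\xi(\xi+1)},\qquad\omega_{k+1}=\frac k{\xi+1}.$$

The quadratic $Q_{k+1}$ is nonnegative if and only if $\gamma_{k+1}\ge(v_{k+1}-v_k)^2x_k/\kappa_k$. By (5.1), this holds if

$$A+\frac3{2m}\ \ge\ \frac{m(\xi-1)}{2(m-1)\xi^2}. \tag{5.2}$$

We distinguish two cases.

(i) $m\ge2$. Since $\xi\ge m$ and $(\xi-1)/\xi^2$ decreases for $\xi\ge2$, the right-hand side of (5.2) is at most $1/(2m)$. The left-hand side equals $3/(2m)$.

(ii) $1<m<2$. Since $(\xi-1)/\xi^2\le1/4$, the right-hand side is at most $1/(4(m-1))$. The left-hand side is at least this large, because $\eta<3/2$.

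This proves admissibility. Monotonicity follows from (3.15), since $v_k\le0$ when $\rho=0$ and $\dot m\ge0$. □

The speeds of the workstations outside $P$, including those with shared queues, may be taken as variables instead of their workloads. Convexity is preserved, because $\tilde C_N$ is nondecreasing in $w_j$ and $\tau_j/r_j$ is convex in $r_j$.

**Corollary 1.** *Step 1 of Algorithm 2 is a convex program. The allocation of Step 2 is feasible, and the optimal value $F^*$ of* (MA) *satisfies*

$$F(\sigma^*,r^*)\le F^*\le F(\lceil\sigma^*\rceil,r^*).$$

**Proof.** Convexity follows from Theorem 6. Step 1 is a relaxation of (MA), because $\varphi$ fixes the integers. Rounding up does not increase $\tilde C_N$. □

The excess cost is thus at most the cost of one machine per workstation in $P$. This is weaker than the one-machine bound of Boxma et al. (1990) for open networks. For an exact solution, Theorem 6 makes the tangent planes of $\tilde C_N$ valid cuts for (MA).

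The assumption of separate queues in Theorem 6 cannot be dropped, whatever interpolation is used.

**Theorem 7.** *Consider a workstation with workload $N$ and $m$ machines on a shared queue, together with a delay station with workload $z$. For all large $N$, the cycle time $C_N$ has no extension to real $m$ that is jointly convex in $(m,z)$.*

**Proof.** Let $m=N-u$, with $u$ and $z$ fixed. The number $I$ of products at the delay station satisfies

$$\Pr(I=i)\ \propto\ \frac{z^i}{i!}\prod_{k=0}^{i-1}\Big(1-\frac{\max(k,u)}N\Big)\qquad(0\le i\le N).$$

By dominated convergence, $I$ converges in distribution, and with its mean, to a Poisson variable $Z$ with mean $z$. By (3.5) the throughput is $1-E\max(I,u)/N$. Hence

$$N(C_N-1)\to E\max(Z,u).$$

At the equally spaced points $(u,z)=(0,0),(1,1),(2,2)$, the limits are $0$, $1+e^{-1}$ and $2+4e^{-2}$. Since $e>2$, the middle value exceeds the average of the other two. □

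## 6. Conclusions and suggestions for further research

In a closed product-form network with one stock of pallets, convexity of the cycle time can be established workstation by workstation, although the cycle time is not separable. Condition (3.4) is exactly what is needed if a delay station with variable load is allowed in the network. It holds for workloads and speeds under all concave rates, and for the numbers of machines with separate queues. For workload allocation, marginal analysis therefore converges to the global optimum and provides a lower bound at every step.

Two questions remain open here. The first is whether the cycle time has a convex extension in the numbers of machines on shared queues when all workloads are fixed. By Theorem 7, a proof cannot proceed through admissibility.

The second concerns general processing times. Under processor sharing, formula (3.1) is insensitive to their distributions, and our results carry over. For service in order of arrival, the example of Weber (1983) suggests that some restriction on the distributions will be needed.
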